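\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\Cmax}{C_{\max}}
\newcommand{\Raise}{\mathrm{Raise}}
\newcommand{\Share}{\mathrm{Share}}

\begin{document}

\title{Deterministic Decentralized List Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Work stealing executes a precedence graph with $W$ unit tasks, depth $D$, one source and out-degree at most $2$ on $m$ processors in expected time $W/m+O(D)$. It needs no central list, but it relies on random victims. We give a deterministic decentralized scheduler that achieves the same bound in the worst case. It sends $O(mD)$ messages of constant size, and no two of them ever collide. The processors are synchronous and know their neighbors in a fixed expander. Busy processors may also communicate, and every step spent sending or receiving counts in the makespan.

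For arbitrary precedence graphs of unit tasks, provided that a range of sibling tasks fits in a message, the bound is $W/m+O(B)$. Here $B$ is the depth obtained by charging each fork the logarithm of its degree, and we show that it cannot be replaced by $D$, even with randomization. If whole lists can be redistributed in constant time, the bound holds for every local priority rule. A variant runs in time $O(W/m+B)$ on a network of bounded degree. It solves backtrack search in a binary tree with $n\ge m$ nodes and height $h$ deterministically in the optimal time $O(n/m+h)$. The hidden constants are absolute but large.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Context and motivations}

A list scheduler never leaves a processor idle while a task is ready. Graham~\cite{Graham} showed that this rule alone gives a makespan $\Cmax\le W/m+D$ on $m$ processors, where $W$ is the total work and $D$ is the depth of the precedence graph. His guarantee holds for every graph, every priority rule and every run. It assumes that all processors can access one common list for free.

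Tchiboukdjian, Gast and Trystram~\cite{TGT} asked how much must be added to $W/m$ when each processor has its own list and can serve only one request at a time. Their bounds, like the earlier ones for work stealing, fall short of Graham's theorem in two respects. They hold in expectation or with high probability. They also cover only independent tasks and graphs of out-degree at most $2$, the general case being left as future work. This paper removes both restrictions for unit tasks.

The first restriction is the serious one. A bound of the form $W/m+O(D)$ leaves only $O(mD)$ processor steps for all idleness and all communication, however large $W$ is. Rebalancing at a fixed frequency is therefore too expensive. So is a global matching of idle processors with busy ones, if it takes $\log m$ steps for each level of the graph. On the other hand, predictable victims are easy to exploit: the workload can protect an important list by keeping busy just those processors that were about to visit it.

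\subsection{Related works}

Karp and Zhang~\cite{KZ} proved that random requests explore an unknown tree with $n$ nodes and height $h$ in time $O(n/m+h)$. Ranade~\cite{Ranade} obtained an optimal randomized algorithm on the butterfly. Blumofe and Leiserson~\cite{BL} proved the bound $W/m+O(D)$ for randomized work stealing on fully strict computations, and Arora, Blumofe and Plaxton~\cite{ABP} extended it to graphs with one source and out-degree at most $2$. In~\cite{TGT} the additive term is reduced to $5.5D+1$, and to $3.24\log_2W+O(1)$ for independent unit tasks. Later analyses treat private lists and transfers initiated by busy processors~\cite{ACR}, latency~\cite{GKTW} and asynchrony~\cite{GNS}. All these schedulers are randomized.

Deterministic algorithms have mostly been studied for tree exploration, known as \emph{backtrack search}. The best bounds that we know of are
\[
O\bigl((n/m+h)(\log\log\log m)^2\bigr)\qquad\text{and}\qquad O(n/m+h\log m).
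\]
The first is due to Herley, Pietracaprina and Pucci~\cite{HPP} and uses a PRAM with concurrent reads and writes. The second is due to Pietracaprina, Pucci, Silvestri and Vandin~\cite{PPSV} and uses a complete network in which colliding messages are lost. It needs only constant space per processor, whereas we use $O(h)$, as Karp and Zhang do. Cole and Ramachandran~\cite{CR} give a deterministic scheduler for a class of balanced computations, which proceeds in global rounds.

We build on several known ideas. Deques ordered by depth and potentials that are exponential in the depth come from~\cite{KZ,BL,ABP}. From~\cite{TGT} we take the plan of bounding the number of requests through one abstract quantity per list, independently of how the list is managed. Local balancing on expanders is studied in~\cite{AAMR,Ghosh}, and expansion is combined with exponential potentials there and in~\cite{Upfal}. Our choice of victims is a relative of the rotor walk~\cite{HP}.

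\subsection{Contributions}

Let $n_0$ be the number of sources of the precedence graph and let $\delta(x)$ be the out-degree of task $x$. We define the \emph{branching depth} by
\begin{equation}\label{eq:B}
B=\lceil\log_2 n_0\rceil+\max_{\text{paths }\pi}\ \sum_{x\in\pi}b(x),
\qquad b(x)=1+\lceil\log_2\max\{1,\delta(x)\}\rceil .
\end{equation}
Up to a constant factor, this is the depth after the usual replacement of forks by binary trees. We have $B\le 2D$ for one source and out-degree at most $2$, and $B=1+\lceil\log_2W\rceil$ for independent tasks. Our results concern unit tasks on synchronous processors, in the model of Section~\ref{sec:model}.

\begin{itemize}
\item We give a deterministic scheduler with $\Cmax\le W/m+O(B)$ on every precedence graph. It sends $O(mB)$ messages without collisions, each carrying at most one range of sibling tasks (Theorem~\ref{thm:dag}). It knows none of $W$, $D$ and $B$.
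\item An additive term $\Omega(B)$ is necessary in the worst case, even for randomized schedulers. This holds on graphs where $B$ is of order $D\log m$ (Theorem~\ref{thm:lower}).
\item If two lists can be redistributed in constant time whatever their sizes, the upper bound holds for any rule by which processors choose their next local task (Theorem~\ref{thm:any}).
\item On a fixed network of bounded degree we obtain $\Cmax=O(W/m+B)$. This gives deterministic backtrack search in optimal time on that network and on the EREW PRAM (Theorem~\ref{thm:network}).
\end{itemize}

The scheduler combines two mechanisms. Idle processors choose victims by trading \emph{tickets}, which forces any sufficiently long run of requests to reach a constant fraction of the processors. The other processors are relieved by \emph{pushes} between neighbors, and each push is paid for by two requests. Because of the pushes, this is not pure work stealing: a busy processor may send or receive tasks.

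\subsection{Content}

Section~\ref{sec:model} describes the model and the scheduler. Section~\ref{sec:main} proves the main theorem for abstract lists. Section~\ref{sec:dag} applies it to precedence graphs and gives the lower bound. Section~\ref{sec:further} treats arbitrary local rules and networks of bounded degree.

\section{Model and notations}\label{sec:model}

\subsection{Platform and workload characteristics}

The workload is a directed acyclic graph (DAG) of $W\ge1$ unit tasks. Its depth $D$ is the largest number of tasks on a path. As in~\cite{ABP,TGT}, it is revealed online. Executing a task \emph{enables} those successors that have no other unfinished predecessor, and puts them in the list of the executing processor within the same step. Ties are broken arbitrarily, so every task other than a source is enabled exactly once. Processor $v$ has a private list $Q_v$. Initially $Q_1$ holds the sources and the other lists are empty.

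The $m$ processors work in synchronous steps. In one step, a processor does one of two things:
\begin{itemize}
\item it executes a task of its own list; or
\item it reads at most one message, does $O(1)$ local operations and sends at most one message.
\end{itemize}
A message arrives at the next step and interrupts its receiver. Thus communication costs time at both ends. Two messages may never be sent to the same processor in the same step, so there is no contention to resolve.

Except in Section~\ref{ssec:any}, messages have $O(1)$ words. A word holds a task or an integer of $O(\log(mW))$ bits. The tasks enabled by one execution form a sequence, and so do the sources. Following~\cite{TGT}, we assume that a range of such a sequence can be described in $O(1)$ words. This is automatic when $n_0$ and the out-degrees are bounded.

\subsection{Properties of the lists}

The analysis uses only a few properties of the lists. A \emph{list discipline of height $H$} specifies how tasks are stored and chosen for execution. It also defines a relation ``$Q$ \emph{fits} $j$'' for integers $j\ge0$, with the following properties.
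\begin{enumerate}
\item[(L1)] A list that fits $j+1$ fits $j$. The empty list fits every $j$, and the initial list fits $0$.
\item[(L2)] A list that fits $j$ still fits $j$ after its owner executes a task.
\item[(L3)] If $Q$ fits $j$ and $Q'$ fits $j+4$, their owners can make both lists fit $j+1$ in $O(1)$ steps, by moving tasks between them and executing $O(1)$ tasks.
\item[(L4)] A list that fits $H$ is empty.
\end{enumerate}
Informally, a list that fits a large integer is light. We construct disciplines of height $O(B)$ in Sections~\ref{sec:dag} and~\ref{ssec:any}.

\subsection{The auxiliary graph}

We fix a $d$-regular multigraph $X$ on the processors, with $d=2k$ bounded by an absolute constant. Let $M$ be its adjacency matrix divided by $d$, where a loop counts twice. We require that
\begin{equation}\label{eq:spectral}
\|Mf\|\le\lambda\|f\|\quad\text{whenever }\sum_vf(v)=0,\qquad\lambda=\frac1{36},
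\end{equation}
for the Euclidean norm.

Such a graph can be constructed for every $m$. Alon~\cite[Theorem~1.3]{Alon} shows that for fixed $d\ge3$ and $\eta>0$, and all $m\ge m_0(d,\eta)$ with $md$ even, one can construct in deterministic polynomial time a $d$-regular graph on $m$ vertices whose nontrivial eigenvalues have absolute value at most $2\sqrt{d-1}+\eta$. We take $d=6000$ and $\eta=1$. For $m<m_0$, we take one edge for each ordered pair of processors, loops included. Then $d=2m$ and $Mf=0$ in~\eqref{eq:spectral}.

We orient $X$ along an Euler tour, so that each vertex has $k$ outgoing edges. We also color the edges greedily with $\chi=2d$ colors, so that distinct edges with a common endpoint have distinct colors. These data depend only on $m$. They are computed in advance, and each processor is given its incident edges.

The next lemma is the standard spectral bound on expansion~\cite{Tanner}. We write $\Gamma(S)$ for the set of vertices with a neighbor in $S$.

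\begin{lemma}\label{lem:exp}
Every set $S$ of processors satisfies $|\Gamma(S)|\ge\min\{128|S|,\,9m/10\}$.
\end{lemma}

\begin{proof}
Let $a=|S|/m>0$. The vector $M\mathbf 1_S$ has support $\Gamma(S)$ and sum $|S|$. By~\eqref{eq:spectral}, its squared norm is at most $(a+\lambda^2)|S|$. The Cauchy--Schwarz inequality gives $|\Gamma(S)|\ge|S|/(a+\lambda^2)$. If $a\ge9\lambda^2$, this is at least $9m/10$. Otherwise it is at least $|S|/(10\lambda^2)\ge128|S|$.
\end{proof}

\subsection{Model of the distributed list}\label{ssec:protocol}

We now define the \emph{ticket scheduler}. Besides its list, each processor stores a label, a ticket, a short queue of edges and some flags.

\smallskip\noindent\textbf{Labels.}
Processor $v$ has an integer label $\ell_v\ge0$. Initially $\ell_1=0$, and $\ell_v=h_0:=\lceil\log_4m\rceil$ for $v\neq1$. Labels change only through two operations. In each of them, the value $j$ of $\ell_v$ before the operation is called its \emph{level}.
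\begin{itemize}
\item $\Raise(v)$ is allowed when $Q_v$ is empty. It sets $\ell_v\leftarrow j+1$.
\item $\Share(v,w)$, for $w\ne v$, is allowed when $Q_w$ is empty or $\ell_w\ge j+4$. It applies (L3) to $Q_v$ and $Q_w$ and sets
\[
\ell_v\leftarrow j+1,\qquad \ell_w\leftarrow\min\{\ell_w,\,j+1\}.
\]
\end{itemize}
By induction, (L1)--(L3) imply that $Q_v$ always fits $\ell_v$, and that (L3) applies whenever a share is allowed. By (L1) and (L4),
\begin{equation}\label{eq:nonempty}
Q_v\neq\emptyset\quad\Longrightarrow\quad\ell_v\le H-1 .
\end{equation}

\smallskip\noindent\textbf{Tickets.}
A ticket is an edge of $X$ with one endpoint designated as its \emph{target}. Each processor $v$ holds one ticket and a FIFO queue $F_v$ of $k-1$ edges incident to $v$. Initially, its ticket is one of its outgoing edges, with the head as target, and $F_v$ contains its other outgoing edges.

To make a \emph{request}, a processor (the thief) sends its ticket to the target $v$ (the victim). The victim appends this edge to $F_v$ and removes the first edge $\{v,w\}$ of $F_v$. It \emph{issues} that edge to the thief as a new ticket, with target $w$. Edges are never copied: between requests, each edge lies in exactly one queue or is exactly one ticket.

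\smallskip\noindent\textbf{Flags.}
Each processor has one flag for each incident edge, and sets all of them whenever its label changes. Initially only the flags of processor $1$ are set. An edge is \emph{balanced} if the labels of its endpoints differ by at most $3$.

\smallskip\noindent\textbf{Rounds.}
Time is divided into \emph{slots} of $\tau$ steps, where $\tau$ is a constant large enough for the actions below. A \emph{round} consists of $\chi$ steal slots, one for each color, followed by $\chi$ check slots, one for each color.
\begin{itemize}
\item \emph{Steal slot of color $c$.} Every processor $i$ whose list is empty at the start of the slot and whose ticket has color $c$ makes a request. If the list of its victim $v$ is empty when the request arrives, then $v$ performs $\Raise(v)$. Otherwise they perform $\Share(v,i)$.
\item \emph{Check slot of color $c$.} Every edge of color $c$ that is flagged at either end is \emph{checked}. Its endpoints $v$ and $w$, named so that $\ell_v\le\ell_w$, compare their labels. If $\ell_w\ge\ell_v+4$, they perform $\Share(v,w)$, and we call this share a \emph{push}. Finally they clear both flags of this edge.
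\end{itemize}
A processor that takes part in a request or a check is \emph{engaged} in that slot. Any other processor executes one task per step as long as its list is nonempty.

No messages collide. In a check slot, the edges involved are disjoint. In a steal slot, the tickets are distinct edges of one color, so the victims are distinct. All requests are sent in one step, and all new tickets in a later step. The shares come after that. They involve disjoint pairs, because each joins a victim whose list was nonempty to a thief whose list was empty. A processor that is both a victim and a thief performs its raise before its share. Hence all operations can be regarded as taking place one after another.

A check leaves its edge balanced, and any later change of label at an endpoint flags the edge again. So an edge with no flag set is balanced, as is also true initially. Therefore
\begin{equation}\label{eq:balanced}
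\text{every edge is balanced at the end of each check slot of its color.}
\end{equation}

\section{Principle of the analysis and main theorem}\label{sec:main}

As in~\cite{TGT}, we bound the number of requests by following a potential, and then convert this number into a makespan. The potential is
\[
\Phi=\sum_v4^{-\ell_v},
\]
and its initial value is at most $2$.

We first show that any $dm$ consecutive requests, taken over whole rounds, reach at least $m/5$ distinct victims. These victims may hold a negligible part of $\Phi$. However, a processor whose label does not change is not much heavier than any of its neighbors. By expansion, such processors cannot hold almost all of the potential, so $\Phi$ drops by a constant factor. This bounds the number of requests. The pushes are bounded by a second quantity, the plain sum of the labels. A request increases it by at most $1$, and a push decreases it by at least $2$.

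\begin{theorem}\label{thm:main}
With any list discipline of height $H$, the ticket scheduler satisfies
\[
\Cmax\le\frac Wm+O(H).
\]
Up to time $\Cmax$, it makes $O(mH)$ requests and checks, and so sends $O(mH)$ messages. The constants depend only on the constant in \textup{(L3)}.
\end{theorem}

\subsection{Spread of the requests}

The following lemma holds whichever processors make the requests and wherever the tickets are at the start.

\begin{lemma}\label{lem:spread}
If a sequence of consecutive rounds contains $N\ge dm$ requests, then these requests reach at least $m/5$ distinct victims.
\end{lemma}

\begin{proof}
Any $k$ tickets issued consecutively by a processor $w$ are distinct edges. Indeed, an edge issued at the $s$-th request to $w$ returns to $F_w$ at request $s+1$ at the earliest. It is then placed behind $k-1$ other edges, so it is not issued again before request $s+k$.

Let $r_v$ be the number of requests received by $v$ in these rounds. Fix an edge $e=\{v,w\}$, possibly a loop. Every ticket with edge $e$ and target $v$ is an initial ticket or was issued by $w$. Since $e$ is never copied, at most one such ticket exists when the rounds begin. During the rounds, $w$ issues $e$ at most $\lceil r_w/k\rceil$ times. So at most $r_w/k+2$ requests reach $v$ with the edge $e$. Summing over the edges at $v$ and using $d=2k$, we get
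\[
r_v\le2(Mr)_v+2d .
\]
Multiply by $r_v$ and sum over $v$. By~\eqref{eq:spectral}, $\langle r,Mr\rangle\le N^2/m+\lambda\|r\|^2$. Hence
\[
(1-2\lambda)\|r\|^2\le\frac{2N^2}m+2dN\le\frac{4N^2}m .
\]
By the Cauchy--Schwarz inequality, the support of $r$ has size at least
$N^2/\|r\|^2\ge(1-2\lambda)m/4\ge m/5$.
\end{proof}

\subsection{Decrease of the potential}

An operation of level $j$ decreases the term of $v$ in $\Phi$ by $\frac34\,4^{-j}$. If it is a share, it increases the term of $w$ by at most $\frac14\,4^{-j}$. Thus
\begin{equation}\label{eq:op}
\text{an operation of level $j$ decreases $\Phi$ by at least $\tfrac12\,4^{-j}$.}
\end{equation}
In particular, $\Phi$ never increases.

\begin{lemma}\label{lem:drop}
Consider a time interval in which every edge of $X$ is balanced at some moment and at least $m/5$ processors change their label at least once. Over this interval, $\Phi$ is multiplied by at most $1-\varepsilon$, where $\varepsilon=1/5128$.
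\end{lemma}

\begin{proof}
Let $\Delta$ be the decrease of $\Phi$, and let $T$ be the set of processors whose label changes. Let $a_v$ be the smallest value of $\ell_v$ in the interval, its starting value included. Put
\[
Z=\sum_v4^{-a_v},\qquad Z_T=\sum_{v\in T}4^{-a_v}.
\]
The potential at the start of the interval is at most $Z$. So it suffices to prove that $Z\le5128\,\Delta$.

Every $v\in T$ takes part in an operation of level at most $a_v$. If $a_v$ is its starting label, then its first change of label is an increase, made by an operation of level $a_v$. Otherwise $\ell_v$ falls to $a_v$ at some point, in a share of level $a_v-1$. An operation involves at most two processors, so~\eqref{eq:op} gives
\begin{equation}\label{eq:ZT}
Z_T\le4\Delta .
\end{equation}

Now let $v\notin T$ and let $w$ be a neighbor of $v$. The label of $v$ equals $a_v$ throughout, and the edge $\{v,w\}$ is balanced at some moment. Hence $a_w\le a_v+3$. With $S_j=\{v:a_v\le j\}$, this says that
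\[
\Gamma(S_j\setminus T)\subseteq S_{j+3}.
\]
By Lemma~\ref{lem:exp}, either $|S_j\setminus T|\le|S_{j+3}|/128$ or $|S_{j+3}|\ge9m/10$. In the second case, $|T|\ge m/5$ implies $|S_{j+3}\cap T|\ge m/10\ge|S_j\setminus T|/10$. In both cases,
\begin{equation}\label{eq:levels}
|S_j|\le|S_j\cap T|+\frac{|S_{j+3}|}{128}+10\,|S_{j+3}\cap T| .
\end{equation}
For any set $U$ of processors,
\[
\frac34\sum_{j\ge0}4^{-j}|S_j\cap U|=\sum_{v\in U}4^{-a_v},
\]
and replacing $S_j$ by $S_{j+3}$ multiplies this sum by at most $64$. We multiply~\eqref{eq:levels} by $\frac34\,4^{-j}$ and sum over $j\ge0$. This gives
\[
Z\le Z_T+\frac Z2+640\,Z_T .
\]
So $Z\le1282\,Z_T\le5128\,\Delta$ by~\eqref{eq:ZT}.
\end{proof}

\subsection{Bound on the makespan}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Note that $H\ge1$, since the initial list is nonempty. Let $K$ be any round at whose start some task is unfinished. Let $R$, $P$ and $E$ be the numbers of requests, pushes and checks in rounds $1,\dots,K$. We show that $R+E=O(mH)$ and that these rounds last at most $W/m+O(H)$ steps. This proves both termination and the theorem.

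\smallskip\noindent\emph{Requests.}
Group the $K$ rounds into phases, closing a phase at the end of the first round by which it contains $dm$ requests. The last phase may be unclosed. A round contains at most $\chi m=2dm$ requests, so a phase contains at most $3dm$.

Every request increases the label of its victim. By Lemma~\ref{lem:spread} and~\eqref{eq:balanced}, Lemma~\ref{lem:drop} therefore applies to each closed phase. At the start of the last phase some list is nonempty, so $\Phi\ge4^{1-H}$ by~\eqref{eq:nonempty}. If there are $p$ phases, then $2(1-\varepsilon)^{p-1}\ge4^{1-H}$. It follows that
\begin{equation}\label{eq:R}
R\le3dm\Bigl(1+\frac{H\ln4}{\varepsilon}\Bigr)=O(mH).
\end{equation}

\smallskip\noindent\emph{The case $H<h_0$.}
Here $4^H<m$. By~\eqref{eq:nonempty} and $\Phi\le2$, at most $4^H/2<m/2$ lists are nonempty at the start of any round. A processor whose list is empty at the start of a round makes a request in that round, because the steal slots come first. Hence $K\le2R/m=O(H)$. A round has constant length and contains $O(m)$ checks, so both claims follow. From now on we assume $H\ge h_0$.

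\smallskip\noindent\emph{Pushes and checks.}
The sum of the labels is initially at most $mh_0\le mH$, and it is never negative. A request adds $1$ to the label of the victim, and the share that may follow does not increase the label of the thief. A push adds $1$ to one label and subtracts at least $3$ from another. Therefore
\[
P\le\frac{R+mH}2 .
\]
Every check clears at least one flag. At most $d$ flags are set initially, and a request or a push sets at most $2d$. So $E\le d+2d(R+P)=O(mH)$.

\smallskip\noindent\emph{Lost time.}
Call a pair (processor, slot) \emph{incomplete} if the processor does not execute a task at every step of the slot. There are at most $2(R+E)$ pairs in which the processor is engaged.

Suppose that a pair is incomplete but the processor is not engaged. Then its list is empty at the end of the slot. Its list and its ticket do not change until it is next engaged. This happens within $2\chi$ slots, at the latest in the steal slot of the color of its ticket. Unless the pair lies in round $K$, we charge it to that next engagement. The number $I$ of incomplete pairs thus satisfies
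\[
I\le2(R+E)(2\chi+1)+2\chi m=O(mH).
\]
The other pairs account for at most $W$ processor steps. So the $K$ rounds last at most $(W+\tau I)/m=W/m+O(H)$ steps.
\end{proof}

\section{Tasks with precedences}\label{sec:dag}

\subsection{Definition of the lists}

A \emph{block} is a nonempty range of the sources, or of the tasks enabled by one execution. Each block carries an integer \emph{rank}. A list is a deque of blocks whose ranks increase strictly from top to bottom. Initially the sources form one block of rank $0$.

A processor executes the last task of its bottom block, and deletes the block if it becomes empty. If that block had rank $\rho$, the enabled tasks, if any, form a new bottom block of rank $\rho+2$.

For $\rho\ge0$, we say that a list
\begin{itemize}
\item fits $2\rho$ if all its ranks are at least $\rho$;
\item fits $2\rho+1$ if all its ranks are at least $\rho$, and the ranks $\rho$ and $\rho+1$ do not both occur.
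\end{itemize}

\begin{lemma}\label{lem:deque}
These deques form a list discipline of height $4B$, in which \textup{(L3)} moves at most one block. Every list contains fewer than $2B$ blocks.
\end{lemma}

\begin{proof}
Property (L1) is immediate. If all ranks are at least $\rho$, a local execution creates only ranks of at least $\rho+2$. This gives (L2).

For (L3), let $Q$ fit $j$, let $Q'$ fit $j+4$, and put $\rho=\lfloor j/2\rfloor$. All ranks in $Q'$ are at least $\rho+2$. If $Q$ has no block of rank $\rho$, both lists already fit $2\rho+2\ge j+1$. Otherwise, remove that block, say $A$, from the top of $Q$.
\begin{itemize}
\item If $j=2\rho$, put $A$ on top of $Q'$. Then $Q$ fits $2\rho+2$. The list $Q'$ has no block of rank $\rho+1$, so it fits $2\rho+1$.
\item If $j=2\rho+1$, the remaining ranks in both lists are at least $\rho+2$. When $|A|\ge2$, cut $A$ into blocks of sizes $\lceil|A|/2\rceil$ and $\lfloor|A|/2\rfloor$. Give both the rank $\rho+1$ and put one on top of each list. When $|A|=1$, execute its task and put the enabled tasks, if any, on top of $Q$ as a block of rank $\rho+1$. Either way, both lists fit $2\rho+2$.
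\end{itemize}
In every case the ranks remain strictly increasing.

For (L4), let $g(x)$ be the maximum of $\sum_{y\in\pi}b(y)$ over the paths $\pi$ that start at $x$. We claim that every task $x$ in a block $A$ of rank $\rho$ satisfies
\begin{equation}\label{eq:rank}
\rho+\lceil\log_2|A|\rceil+2g(x)\le2B .
\end{equation}
This holds for the sources by~\eqref{eq:B}, and it is preserved when a task leaves a block. Halving a block increases the rank by $1$ and decreases the second term by at least $1$. Finally, suppose that $x$ is executed and enables a block $A'$ of rank $\rho'\le\rho+2$. Since $|A'|\le\delta(x)$, every $y\in A'$ satisfies
\[
\rho'+\lceil\log_2|A'|\rceil+2g(y)\le\rho+2b(x)+2g(y)\le\rho+2g(x)\le2B .
\]
This proves~\eqref{eq:rank}. As $g(x)\ge1$, all ranks lie between $0$ and $2B-2$. So a list has fewer than $2B$ blocks, and a list that fits $4B$ is empty.
\end{proof}

\subsection{Bound on the makespan}

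Theorem~\ref{thm:main} and Lemma~\ref{lem:deque} together give the following result.

\begin{theorem}\label{thm:dag}
In the model of Section~\ref{sec:model}, the ticket scheduler executes every DAG with $W$ unit tasks and branching depth $B$ in time
\[
\Cmax\le\frac Wm+O(B).
\]
It sends $O(mB)$ messages of $O(1)$ words without collisions, and each processor stores $O(B)$ blocks. In particular:
\begin{itemize}
\item[(i)] $\Cmax\le W/m+O(D)$ if the DAG has one source and bounded out-degree;
\item[(ii)] $\Cmax\le W/m+O(1+\log W)$ if the tasks are independent.
\end{itemize}
\end{theorem}

\begin{remark}
Suppose that tasks have unknown integer processing times $p_x$ and may be preempted and migrated. A task is then a chain of $p_x$ unit tasks. Theorem~\ref{thm:dag} applies with $W=\sum_xp_x$ and with the first term of $b(x)$ replaced by $p_x$. For $n$ independent tasks, this gives $W/m+O(p_{\max}+\log n)$.
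\end{remark}

\subsection{A lower bound}

A centralized list has an additive term of at most $D$, whatever the degrees. The doubling argument used in~\cite{TGT} for independent tasks can be repeated at every fork, and shows that distributed lists must pay for $B$.

\begin{theorem}\label{thm:lower}
Let $s,q\ge1$ be integers with $2^q\le m$. There is a DAG with $D=2s+1$ and $B=s(q+2)+1$ on which every run of every scheduler in our model satisfies
\[
\Cmax\ge\frac Wm+\frac B4 .
\]
This holds even with randomization and messages of unbounded size.
\end{theorem}

\begin{proof}
Take tasks $x_0,\dots,x_s$. For each $1\le i\le s$, add $2^q$ tasks whose only predecessor is $x_{i-1}$ and whose only successor is $x_i$. The values of $D$ and $B$ are as stated.

The $2^q$ tasks of one stage are enabled in a single list. In one step, a processor can pass tasks to at most one other processor. So in the $t$-th step after they are enabled, at most $2^{t-1}$ processors can execute one of them. At most $2^q-1$ of them are executed in $q$ steps. Each stage, together with its task $x_i$, thus takes at least $q+2$ steps, and $\Cmax\ge1+s(q+2)$.

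On the other hand, $W=1+s(2^q+1)$, so $W/m\le1+2s$. The difference is at least $sq\ge B/4$.
\end{proof}

Taking $q=\lfloor\log_2m\rfloor$ gives an additive term $\Omega(D\log m)$.

\section{Going further}\label{sec:further}

\subsection{Arbitrary local rules}\label{ssec:any}

The deques of Section~\ref{sec:dag} impose a depth-first order. The conclusion of~\cite{TGT} points toward an analysis of general precedence graphs that does not depend on the local rule. In that paper, a transfer takes constant time whatever the number of tasks. We make the corresponding assumption here.

\begin{theorem}\label{thm:any}
Assume that two processors can pool and redistribute their lists in constant time. Then the ticket scheduler can be implemented so that $\Cmax\le W/m+O(B)$ on every DAG of unit tasks, whichever task of its own list a processor chooses at each step. The scheduler itself chooses only the $O(mB)$ tasks that are executed within shares.
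\end{theorem}

\begin{proof}
We give the tasks \emph{credits}, in the manner of Mattern's termination detection~\cite{Mattern}. Each source has credit $1/n_0$. When a task of credit $c$ enables $s\ge1$ tasks, each of them receives $c/(2s)$. A list fits $j$ if its total credit is at most $(3/4)^j$.

Properties (L1) and (L2) hold whichever task is executed. By~\eqref{eq:B}, every credit exceeds $2^{-B}$. Since $(3/4)^3<1/2$, property (L4) holds with $H=3B$.

For (L3), let $z=(3/4)^j$ and pool the two lists. Their total credit is at most $(1+81/256)z<4z/3$. While the pool contains a task of credit greater than $z/6$, execute it and add the enabled tasks to the pool. Each execution decreases the total credit by more than $z/12$, so there are fewer than $16$ executions. Then deal out the tasks one at a time, each to the list whose credit is currently smaller. The two totals differ by at most $z/6$. Each is therefore at most
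\[
\frac12\Bigl(\frac{4z}3+\frac z6\Bigr)=\frac{3z}4,
\]
so both lists fit $j+1$. Theorem~\ref{thm:main} gives the makespan and shows that there are $O(mB)$ shares.
\end{proof}

\subsection{Networks of bounded degree and backtrack search}

Requests are the only interactions between processors that need not be adjacent in $X$. If a constant factor on $W/m$ is acceptable, they can be omitted.

\begin{theorem}\label{thm:network}
Suppose that messages of $O(1)$ words can be sent only along the edges of $X$.
\begin{itemize}
\item[(i)] A deterministic scheduler executes every DAG of unit tasks in time $O(W/m+B)$.
\item[(ii)] An unknown binary tree with $n\ge m$ nodes and height $h$ can be explored deterministically in time $O(n/m+h)$, including the detection of termination, with $O(h+1)$ words per processor. The same holds on an EREW PRAM whose processors are given their colored edges of $X$.
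\end{itemize}
\end{theorem}

\begin{proof}
(i) Use the deques of Lemma~\ref{lem:deque}, and replace the steal slots of each round by a single slot. In this slot, every processor with a nonempty list executes a task, and every other processor $v$ performs $\Raise(v)$. The check slots are unchanged, so \eqref{eq:nonempty}, \eqref{eq:balanced} and Lemma~\ref{lem:drop} remain valid.

If fewer than $m/5$ lists are empty at the start of a round, then the round executes more than $4m/5$ tasks. There are at most $5W/(4m)$ such rounds. Every other round multiplies $\Phi$ by at most $1-\varepsilon$, by Lemma~\ref{lem:drop}. We have $\Phi\le2$ initially, and $\Phi\ge4^{1-4B}$ as long as a task remains. So there are $O(B)$ rounds of the second kind.

(ii) The tree is a DAG with $W=n$ and $B\le2(h+1)$, and each block contains at most two nodes. By (i), all nodes are visited in time $O(n/m+h)$, and Lemma~\ref{lem:deque} gives the bound on space.

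It remains to detect termination. By Lemma~\ref{lem:exp}, balls of radius $O(\log m)$ in $X$ contain at least $9m/10$ vertices, so $X$ has diameter $O(\log m)$. By flooding along one color at a time, all processors can therefore learn in $O(\log m)$ steps whether some list is nonempty. We pause for this test after the rounds numbered $2^i\lceil\log_2 2m\rceil$, for $i\ge0$. This multiplies the time by a constant and adds $O(\log 2m)$. The added term is $O(h+1)$, because $m\le n<2^{h+1}$.

Since messages never collide, an EREW PRAM simulates each step in constant time with one mailbox per processor.
\end{proof}

Every algorithm needs $\max\{n/m,h\}$ steps to explore the tree, so the time in (ii) is optimal up to a constant factor.

\section{Concluding Remarks}

The table compares the makespans for unit tasks. The middle column gives expectations in the model of~\cite{TGT}. The last column gives worst-case bounds in the model of Section~\ref{sec:model}.

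\begin{center}
\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{l|c|c|c}
 & Centralized & Randomized~\cite{TGT} & Deterministic\\ \hline
Independent tasks & $\lceil\frac Wm\rceil$ & $\frac Wm+3.24\log_2W+O(1)$ & $\frac Wm+O(1+\log W)$\\
One source, out-degree $\le2$ & $\frac Wm+D$ & $\frac Wm+5.5D+1$ & $\frac Wm+O(D)$\\
Any DAG & $\frac Wm+D$ & -- & $\frac Wm+O(B)$\\ \hline
\end{tabular}
\end{center}

In the worst case, distributing the list costs an additive term of order $B$, with or without randomness. Our constants are far larger than those of randomized work stealing, and we have not tried to optimize them.

The scheduler lets busy processors receive tasks. For this reason we do not obtain the bound of~\cite{BL} on stack space, nor a bound for long tasks that cannot be preempted. We leave open whether $W/m+O(D)$ can be achieved deterministically when only idle processors may initiate communication or receive tasks.

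\end{document}
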